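# MINIMUM COST FLOWS WITH RATIONAL DATA IN SUBQUADRATIC TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahuja, Orlin, and Tarjan showed that long integer capacities slow their maximum flow algorithms only by the time needed to read the digits. In this paper the price of long numbers is studied for the minimum cost flow problem. Time is measured on a machine with logarithmic word size, as a function of the total number $N$ of bits in an instance that has an optimal flow. For rational data the standard bounds are about $N^3$. First, a bound of $N^{1+o(1)}$ is obtained when only one side of the data is long. If the supplies and capacities are polynomially bounded integers, as in the assignment problem, an optimal flow is found for arbitrary rational costs. If instead the costs are polynomially bounded integers, optimal potentials and the optimum cost are found for arbitrary rational supplies and capacities. Second, a bound of $N^{3/2+o(1)}$ is obtained when all the data are arbitrary rationals. The output is then the exact optimum cost and an optimal flow, represented by its basis. All the algorithms are deterministic.

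**Key words.** minimum cost flow, assignment problem, rational arithmetic, bit complexity, scaling

**AMS subject classifications.** 68Q25, 90C35, 90C51

## 1. Introduction.

We consider exact algorithms for the minimum cost flow problem [1]. Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ arcs. Each vertex $i$ has a rational *supply* $b_i$. Each arc $e$ has a rational *cost* $c_e$ and a *capacity* $u_e$, which is a nonnegative rational or infinity. The problem is to minimize $c\cdot f$ subject to

$$0\le f_e\le u_e\quad(e\in E),\qquad \sum_{e\text{ leaving }i}f_e-\sum_{e\text{ entering }i}f_e=b_i\quad(i\in V).\tag{1}$$

We assume throughout that an optimal flow exists.

The *length* of a rational is the number of binary digits in its numerator and denominator. We denote by $N$ the sum of $n$, $m$, and the lengths of all the data, and we assume that $N$ exceeds a suitable constant. An integer is *small* if its magnitude is at most a fixed power of $N$. Our model is a random access machine with words of $O(\log N)$ bits. The notation $\tilde O$ hides powers of $\log N$. Rationals of total length $l$ can be summed in $\tilde O(l)$ time by fast multiplication.

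*Remark.* An optimal flow may need $N^{2-o(1)}$ bits when written out, as on a path whose supplies are reciprocals of distinct primes. For long supplies and capacities we therefore give the flow in *basic form*: a partition of the arcs into empty arcs, saturated arcs, and a forest. The flow on any one arc of the forest can then be computed in $\tilde O(N)$ time. □

Most time bounds for flow problems either assume small data or charge one unit for each arithmetic operation. Ahuja, Orlin, and Tarjan [2, § 6] dropped both assumptions for the maximum flow problem with integer capacities. They read the capacities a word at a time and carried their preflow and labels from each word to the next. Long numbers then cost only an additive term equal to the size of the input. They closed by asking whether the ideas of their paper extend to minimum cost flows.

For minimum cost flows, the standard bounds are far from the input size. Orlin's algorithm [13] makes $\tilde O(m^2)$ operations on numbers that can have $\Theta(N)$ bits. The algorithms of Chen et al. [6] and van den Brand et al. [4] take $m^{1+o(1)}\log U\log C$ time for integer capacities and costs bounded by $U$ and $C$; a recent preprint [17] announces near-linear time. Clearing denominators can make both $\log U$ and $\log C$ proportional to $N$, even if every input number fits in one word. Thus [4], [6], and [13] give bounds of about $N^3$, and any method that clears denominators can need $N^{2-o(1)}$ time merely to write down the new instance. Bounds that count operations on reals, such as that of [10] for shortest paths, can likewise lose a factor of nearly $N$.

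The closest earlier work on rational data is that of Karczmarz, Nadara, and Sokołowski [12]. For shortest paths with word-sized rational weights, they gave randomized algorithms that take near-linear time for nonnegative weights and $\tilde O(n^{2.5})$ time in general. We know of no earlier bound of $O(N^{2-\epsilon})$, with $\epsilon>0$, for the minimum cost flow problem or even for the assignment problem.

In § 2 we put the problems with one long side into a common form and describe the data structure we use. In § 3 we show how an interior solution can absorb a change in $k$ coordinates in $kN^{o(1)}$ amortized time. This is the main technical step. It avoids the transitive closure computations that limit methods based on compacting the network [7]. In § 4 we use it to carry one interior solution through $O(N)$ binary digits. In § 5 we show that the $j$th digit can be confined to $\tilde O(N/(1+|j|))$ arcs. This gives a bound of $N^{1+o(1)}$ for finding an optimal flow when the supplies and capacities are small integers, and for finding optimal potentials when the costs are small integers. In § 6 we reduce the general problem to $O(\sqrt N)$ problems of the first kind, and so find an optimal flow in basic form in $N^{3/2+o(1)}$ time. Section 7 contains some remarks.

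Several ingredients are borrowed. Fixing arcs whose values are provably positive is due to Tardos [16] and Orlin [13]. Descent along approximate minimum-ratio cycles comes from [6], and it is combined with contraction in [5]. The averaging in § 3 resembles multiplicative weight methods [8], and its division into stages resembles Sherman's composition of solvers [14]. The fact that a near tie must involve many rationals, and the use of low-diameter clustering to exploit it, appear in [12].

## 2. Network spaces and descent.

A *network space* $W\subseteq\mathbb R^E$ is either the space of circulations of a directed graph or the space of its *tensions*, which are the vectors of potential differences across the arcs. Each is the orthogonal complement of the other. A *circuit* of $W$ is a nonzero vector of minimal support, scaled to have entries $0,\pm1$. Every vector of $W$ is a positive combination of circuits that agree with it in sign.

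Dropping a set $Z$ of coordinates gives another network space: we contract $Z$ in the case of circulations and delete $Z$ in the case of tensions. Every circuit of the new space is the restriction of a circuit of the old one.

We study the following pair of linear programs:

$$\text{minimize } d\cdot s\quad\text{subject to}\quad s\in a+W^\perp,\ s\ge0;\tag{2}$$

$$\text{minimize } a\cdot x\quad\text{subject to}\quad x\in d+W,\ x\ge0.\tag{3}$$

Feasible vectors $s$ and $x$ are both optimal if and only if $s\cdot x=0$. We call the pair a *standard problem* if the following hold:

- The graph has at most $N$ vertices and arcs, $a$ consists of small integers, and $d$ consists of rationals of total length at most $N$.
- Problem (2) is feasible, and a vector $x^0\in W$ of small positive integers is given.
- If $W$ is a space of circulations, some vertex, the *hub*, is adjacent to all others.

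Every feasible $s$ satisfies $s\cdot x^0=a\cdot x^0$, so the feasible set of (2) is a polytope. Its vertices are integral. Let $\nu\le 1$ be the largest power of two with $\nu\,a\cdot x^0\le1$. For the analysis, let $s^*$ be $\nu$ times an optimal vertex. The nonzero entries of $s^*$ lie in $[\nu,1]$.

A set $Z$ of arcs is *safe* if every optimal solution of (2) vanishes on $Z$. Our algorithm maintains a growing safe set and drops its coordinates from $W$ and from all vectors. This adds the constraint $s_Z=0$ to (2) and leaves its optimal solutions unchanged. Unless we say otherwise, $W$ denotes the space that remains. For $\lambda>0$, a nonnegative vector $x^*\in\lambda d+W$ is *optimal for $\lambda d$* if $s^*\cdot x^*=0$. Any arc on which such a vector is positive can be added to $Z$. The goal is to reach $d\in W$, since then every feasible $s$ that vanishes on $Z$ is optimal.

We use the minimum-ratio cycle structure of [5, § 3] for circulations and the minimum-ratio cut structure of [3, § 5] for tensions, in the following form.

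**LEMMA 2.1** [3], [5]. *There are a number $\gamma=N^{o(1)}$ and a deterministic data structure with the following properties. For a network space $W$ on $O(N)$ arcs, it stores gradients $g_e$ and weights $\ell_e>0$, with $|g_e|,\ell_e,1/\ell_e\le N^{O(1)}$, and a vector $v\in W$, initially zero. It supports three operations:*

- *set$(e)$: Assign new values to $g_e$ and $\ell_e$.*
- *value$(e)$: Return $v_e$.*
- *step: Either certify that $|g\cdot\Delta|\le\sum\ell_e|\Delta_e|$ for all $\Delta\in W$, or add to $v$ some $\Delta\in W$ with $\sum\ell_e|\Delta_e|\le1$ and $g\cdot\Delta\le-1/\gamma$.*

*After a step it reports every arc whose value has changed by more than $1/\ell_e$ since the arc was last set, and only arcs whose value has changed by at least $1/(2\ell_e)$. If reported arcs are set at once, then $q\le N^2$ operations take $(N+q)N^{o(1)}$ time.*

Here the ratio threshold and step length of the cited structures are normalized to one. The "only" condition is obtained by running their detection at a finer threshold and testing each detected arc. The structures use fixed-point numbers of polylogarithmic length. We call a step that changes $v$ a *move*. There are at most twice as many reports as moves.

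Arcs of $Z$ stay in the structure, with polynomially small weights whose sum is less than any other weight. By lifting circuits, we see that a certificate then holds in the remaining space with an extra factor of two.

We take $\gamma$ to be a power of two with $\gamma\ge\log N$, and we put

$$\eta=\gamma^{-4},\qquad h=\big\lceil(\log N/\log\gamma)^{1/2}\big\rceil .$$

Both $\gamma^{O(h)}$ and $N^{O(1/h)}$ are $N^{o(1)}$. One more parameter, $\sigma=N^{-o(1)}$, is chosen last, in Lemma 4.4.

Consider a function of $v$ with gradient $\nabla$, and positive *scales* $\omega_e$ that also depend on $v$. The structure *follows* the function *with tolerance $\varepsilon\le1$* if it stores $g=\bar\nabla/(\varepsilon\sigma)$ and $\ell=\bar\omega/\sigma$, where $\bar\nabla_e$ and $\bar\omega_e$ are within $\varepsilon\omega_e/(8\gamma)$ of $\nabla_e$ and $\omega_e$. This must hold at all times, including along each move. Adding a vector orthogonal to the space to $\nabla$ makes no difference.

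**LEMMA 2.2.** *Suppose the structure follows a function with tolerance $\varepsilon$. Each move $\Delta$ has $\sum\omega_e|\Delta_e|\le2\sigma$ and decreases the function by at least $\varepsilon\sigma/(2\gamma)$. A certificate implies that*

$$|\nabla\cdot\Delta|\le4\varepsilon\sum\omega_e|\Delta_e|\quad\text{for all }\Delta\in W.\tag{4}$$

*Proof.* A move has $\sum\bar\omega_e|\Delta_e|\le\sigma$ and $\bar\nabla\cdot\Delta\le-\varepsilon\sigma/\gamma$. Replacing $\bar\nabla$ by $\nabla$ changes the latter quantity by at most $\varepsilon\sigma/(4\gamma)$. A certificate gives $|\bar\nabla\cdot\Delta|\le2\varepsilon\sum\bar\omega_e|\Delta_e|$, and (4) follows in the same way. □

## 3. The routing algorithm.

Let $x$ be a positive vector whose entries and their reciprocals are polynomially bounded. Define

$$\pi_e=\frac1{x_e}+\frac1{x_e^2},\qquad \|v\|_x=\sum\pi_e|v_e|,\qquad F_x(z)=\sum\pi_e\frac{(z_e-x_e)^2}{z_e}.$$

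Let $D$ be a polynomially bounded vector with at most $k$ nonzero entries, where $1\le k\le N^2$. We want a positive $z\in x+D+W$ that makes $F_x(z)$ small, and we can afford only $kN^{o(1)}$ moves.

Plain descent is hard to control here. A certificate applied to the direction from the current point to a good solution has an error that grows with the distance already traveled. We therefore pull the current point steadily back toward its starting point. The certificate is then needed only for the fixed direction from the starting point to the good solution.

We describe one stage of this process in a slightly more general setting. Let $r$ and $p$ be positive vectors with $p_er_e\ge1$, and let

$$F(y)=\sum p_e\frac{(y_e-r_e)^2}{y_e},\qquad\|v\|=\sum p_e|v_e|.$$

The function $F$ is convex. Its gradient is $p-q$, where $q_e=p_er_e^2/y_e^2$. Writing $F_e$ for its $e$th term, we have

$$y_e/r_e+r_e/y_e\le F_e(y)+2,\qquad (p_e+q_e)y_e\ge2.\tag{5}$$

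*Stage*$(w,A)$.

Applicability: $w$ is positive and $A\ge\max\{k,F(w)\}$.

Action: Let $\varepsilon=\eta k/(2048A)$, $T=2A/(\eta k)$, $\tau=1$, and $v=0$. Throughout, $y$ denotes $w+v/\tau$. Let the structure follow $\tau F(y)$, as a function of $v$, with scales $p+q$ and tolerance $\varepsilon$. Repeat *step*. Whenever it gives a certificate, increase $\tau$ until a stored value must be refreshed or $\tau=T$. When $\tau=T$, return $y$.

The rule for refreshing stored values is given in Lemma 4.4.

**LEMMA 3.1.** *During a stage, $F(y)\le F(w)$. There are $O(\gamma TA/(\varepsilon\sigma))$ moves, and the result satisfies $\|y-w\|\le4\gamma A/\varepsilon$. If some positive $z\in w+W$ has $F(z)\le k$ and $\|z-w\|\le A$, then the result satisfies*

$$F(y)\le F(z)+\eta k,\qquad\|y-w\|\le\gamma^6A.$$

*Proof.* Let $P$ be the total decrease in $\tau F(y)$ caused by moves. By Lemma 2.2, there are at most $2\gamma P/(\varepsilon\sigma)$ moves, and $\|v\|\le4\gamma P/\varepsilon$. The derivative of $\tau F(y)$ with respect to $\tau$ is

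$$F(y)+(p-q)\cdot(w-y),\tag{6}$$

which is at most $F(w)$ by convexity. Thus $\tau F(y)+P\le\tau F(w)$, and the unconditional claims follow.

Now suppose that $z$ exists, and let

$$B=F(z)-F(y)-(p-q)\cdot(z-y)=\sum q_e\frac{(z_e-y_e)^2}{z_e},\qquad L=\sum(p_e+q_e)|w_e-z_e|.$$

Then (6) equals $F(z)-B+(p-q)\cdot(w-z)$. Since $\tau$ increases only while a certificate holds, $|(p-q)\cdot(w-z)|\le4\varepsilon L$. To bound $L$, we write

$$\sum q_e|w_e-z_e|=q\cdot(w-z)+2\sum q_e(z_e-w_e)^+\le A+4\varepsilon L+2\sum q_e(z_e-w_e)^+ .$$

Each term of the last sum is at most $q_ez_e$. There are three cases.

*Case* 1: $y_e\le z_e/2$. Then $q_ez_e$ is at most four times the $e$th term of $B$.

*Case* 2: $y_e>z_e/2$ and $z_e\ge r_e/2$. Then $q_e\le16p_e$, so the term is at most $16p_e|z_e-w_e|$.

*Case* 3: $y_e>z_e/2$ and $z_e<r_e/2$. Then $q_ez_e\le4p_er_e^2/z_e\le16F_e(z)$.

The sum is therefore at most $4B+32A$. Hence $L\le66A+4\varepsilon L+8B$, and so $L\le132A+16B$. Since $64\varepsilon\le1$, the derivative (6) is at most $F(z)+528\varepsilon A$. Integrating, we obtain

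$$TF(y)+P\le A+T\big(F(z)+528\varepsilon A\big)\le T\big(F(z)+\eta k\big).$$

This bounds $F(y)$. It also gives $P\le2Tk$, so $\|y-w\|=\|v\|/T\le8\gamma k/\varepsilon=2^{14}\gamma^5A\le\gamma^6A$. □

To route $D$, we place it on auxiliary arcs and drain those arcs in $h$ stages. Give each arc a *twin*, in parallel with it for circulations and in series with it for tensions. Let $S$ be the diagonal matrix with $S_{ee}=-1$ if $D_e<0$ and $S_{ee}=1$ otherwise. Up to the direction of the twins, the network space of the new graph is

$$\hat W=\{(v,\hat v):v+S\hat v\in W\}.$$

The twin of an arc in $Z$ is dropped with it.

Let $\zeta$ be a sufficiently small inverse polynomial in $N$. Fix $R=N^{O(1/h)}$, with $R\ge 2$, so that $R^{-h}|D_e|\le\zeta$ for every $D$ that will be routed. For $0\le i\le h$, define an instance $F_i$ of $F$ as follows. On an original arc, $r_e=x_e$ and $p_e=\pi_e$. On its twin, $r=\zeta+R^{-i}|D_e|$ and $p=1/r$. Only the twins with $D_e\ne0$ depend on $i$; we call them *draining*.

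*Route*$(D,k,\alpha)$.

Applicability: $D$ has at most $k$ nonzero entries, and $1\le\alpha\le N^{o(1)}$.

Action: Let $y^0=(x,\zeta+|D|)$. For $i=1,\dots,h$, let $y^i$ be the result of *stage*$(y^{i-1},A_i)$ for $F_i$ in $\hat W$, where $A_i=\gamma^{7i}R\alpha k$. After each stage, estimate $F_i(y^i)$ to within $k/2$, and *fail* if the estimate exceeds $2k$. Finally, write $y^h=(y,\hat y)$ and return $x^+=y+S(\hat y-\zeta)$.

**LEMMA 3.2.** *There is a number $\alpha'=N^{o(1)}$, with $\alpha'\ge\alpha$ and independent of $k$ and $\sigma$, for which the following holds. A call of route makes $kN^{o(1)}$ moves. If it does not fail, its result is positive, lies in $x+D+W$, and satisfies $F_x(x^+)\le4k$ and $\|x^+-x\|_x\le\alpha'k$. If some positive $z\in x+D+W$ has $F_x(z)\le k$ and $\|z-x\|_x\le\alpha k$, then the call does not fail, and*

$$F_x(x^+)\le F_x(z)+2\eta k.$$

*Proof.* When stage $i$ begins, $F_{i-1}(y^{i-1})\le3k$. By (5), the ratios $y/r$ on the draining twins sum to at most $5k$ before $r$ changes, and so to at most $5Rk$ afterward. A term of $F$ that increases when $r$ changes is at most its new ratio. Thus $F_i(y^{i-1})\le3k+5Rk\le A_i$, and the stage is applicable. Since $A_i/k=N^{o(1)}$, the first part of Lemma 3.1 bounds both the number of moves and the distance traveled by $kN^{o(1)}$.

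The vector $y+S(\hat y-\zeta)$ lies in $x+D+W$ initially, and the stages preserve this. At the end, (5) gives $\hat y_e\le2\zeta(3k+2)$ and $y_e\ge x_e/(3k+2)$. For small enough $\zeta$, passing from $y$ to $x^+$ therefore preserves positivity and changes $F_x$ and the norm by at most $\eta k$.

Suppose that $z$ exists. Let

$$z^i=\big(x+(1-R^{-i})(z-x),\ \zeta+R^{-i}|D|\big).$$

Then $z^i\in y^0+\hat W$, and $F_i(z^i)\le F_x(z)$ by convexity. We show by induction that $z^i$ meets the hypothesis of Lemma 3.1 in stage $i$. The draining twins contribute at most $6Rk$ to $\|z^i-y^{i-1}\|$. On all other coordinates the norm is the same in every stage, so these contribute at most $\alpha k+\sum_{1\le l<i}\gamma^6A_l$. The total is at most $A_i$. Hence $F_i(y^i)\le F_x(z)+\eta k$ for every $i$, and no stage fails. □

## 4. The doubling algorithm.

We now solve a standard problem. The algorithm maintains a positive vector $x$ close to $\lambda d+W$ while $\lambda$ grows from $2^{-2N}$ to $2^{2N}$. *Phase $j$* raises $\lambda$ from $2^j$ to $2^{j+1}$. Let

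$$k_j=\lceil N\log^2N/(1+|j|)\rceil ,$$

so that $\sum k_j=\tilde O(N)$. At the start of phase $j$ we need a *digit*. This is a polynomially bounded vector $D$, with at most $k_j$ nonzero entries of $O(\log N)$ bits each, such that

$$D\in2^jd+\xi+W\quad\text{for some }\xi\text{ with }\textstyle\sum|\xi_e|\le N^{-10}.$$

We construct the digits in § 5.

Let $M=\max\{4N^2/\nu,\ \max_e x^0_e\}$. We measure progress by the potential

$$\Phi(x)=s^*\cdot x+\sum_{e\notin Z}\beta(x_e),\qquad\text{where }\beta(t)=\frac1t+\ln\frac{N^2M}{t}.$$

We shall always have $x_e\le N^2M$. Thus all terms are nonnegative, and adding an arc to $Z$ does not increase $\Phi$. Note that $-\beta'(x_e)=\pi_e$. From $\ln t\le t-1$ we obtain, for $z_e>0$,

$$0\le\beta(z_e)-\beta(x_e)+\pi_e(z_e-x_e)\le\pi_e(z_e-x_e)^2/z_e.\tag{7}$$

Although $s^*$ is unknown, it differs from $\nu a$ by a vector orthogonal to the original space. The structure can therefore follow $\Phi$ by using the gradient $\nu a-\pi$, with $\pi$ taken as zero on $Z$.

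Let $\alpha_1$ be the value of $\alpha'$ in Lemma 3.2 for $\alpha=1$, and let $\alpha_2$ be its value for $\alpha=\alpha_1$. Let $\varepsilon_0=\eta/\alpha_2$. The algorithm keeps a *recorded value* of each $x_e$, correct to within a factor $1\pm o(1)$, and uses two operations.

*Center.*

Action: Let the structure follow $\Phi$ with scales $\pi$ and tolerance $\varepsilon_0$. Repeat *step*, adding each move to $x$, until there is a certificate. Before each step, put into $Z$ every arc whose recorded value exceeds $M$.

*Advance.*

Applicability: A fraction $\rho>0$ of the current digit $D$ remains to be added. Let $k=k_j$.

Action: Try $\delta=\rho$, and then the powers of two below $\rho$ in decreasing order, until *route*$(\delta D,k,1)$ does not fail. Discard the results of these trials. Replace $x$ by the result of *route*$(\delta D,4k,\alpha_1)$. Decrease $\rho$ by $\delta$, increase $\lambda$ by $\delta2^j$, and *center*.

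The last call of *route* cannot fail, because the result of the successful trial serves as $z$ in Lemma 3.2. After *center* we have $x_e\le2M$. After *route*, (5) gives $x_e\le2M(16k+2)\le N^2M$.

The *doubling algorithm* starts with $x=x^0$ and $Z=\varnothing$, and centers. Then, for $j=-2N,\dots,2N-1$, it obtains a digit, sets $\rho=1$, and advances until $\rho=0$. The vector $x$ is always within $\ell_1$-distance one of $\lambda d+W$: the initial error is $2^{-2N}d$, and each phase adds at most $N^{-10}$.

**LEMMA 4.1.** *If $Z$ is safe and $\Phi(x)\le N^2$, there is an $x^*$ optimal for $\lambda d$ with $|x^*_e-x_e|<M/2$ for all $e$. In particular, center keeps $Z$ safe.*

*Proof.* Choose $\bar x\in\lambda d+W$ within $\ell_1$-distance one of $x$. Choose an optimal $x^*$ nearest to $\bar x$ in $\ell_1$-distance. Decompose $x^*-\bar x$ into circuits that agree with it in sign. Call $e$ *bad* if $x^*_e=0$ and either $s^*_e>0$ or $\bar x_e<0$.

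Every circuit in the decomposition contains a bad arc. Otherwise, subtracting a small multiple of it from $x^*$ would preserve nonnegativity and optimality and give a nearer vector. The coefficients of the circuits thus sum to at most

$$\sum_{e\text{ bad}}|\bar x_e|\le s^*\cdot x/\nu+1.$$

Hence $|x^*_e-x_e|\le N^2/\nu+2<M/2$. □

At the start of a phase, fix the vector $x^*$ given by this lemma. Its entries are at most $3M$. Let $\tilde x=x^*+\xi$, which lies in $D+W$, and define $\Lambda(x)=\|\tilde x\|_x$. While $\Phi\le N^2$, we have $x_e\ge N^{-2}$ and $\pi_e\le2N^4$. Consequently $\Lambda(x)\le N^{O(1)}$, and

$$(\pi-s^*)\cdot\tilde x=\Lambda(x)\pm O(N^{-6}).\tag{8}$$

For $0<\delta\le1$, the vector $z=x+\delta\tilde x$ is at least $x/2$, so that

$$F_x(z)\le\|z-x\|_x=\delta\Lambda(x).\tag{9}$$

A trial therefore succeeds whenever $\delta\Lambda(x)\le k$, and an advance makes $O(\log N)$ trials.

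**LEMMA 4.2.** *Suppose an advance starts at $x$ with $\Phi(x)\le N^2/2$ and ends at $x'$. Its routing increases $\Phi$ by $O(\eta k)$. If it is not the last advance of its phase, then $\Lambda(x)>k/2$, and either $\Phi(x')\le\Phi(x)-k/\gamma^2$ or $\Lambda(x')\le\Lambda(x)/2$.*

*Proof.* Let $x^+$ be the result of the routing, and write $\Lambda=\Lambda(x)$. We apply Lemma 3.2 with $z=x+\delta\tilde x$ if $\delta\Lambda\le4k$, and with the result of the trial otherwise. This gives

$$F_x(x^+)\le\min\{\delta\Lambda,4k\}+8\eta k,\qquad\varepsilon_0\|x^+-x\|_x\le4\eta k.$$

Since $x$ was centered, (4) applies to $x^+-x-\delta\tilde x\in W$. Together with (7) and (8), it gives

$$\Phi(x^+)-\Phi(x)\le(s^*-\pi)\cdot(x^+-x)+F_x(x^+)\le-(1-4\varepsilon_0)\delta\Lambda+\min\{\delta\Lambda,4k\}+O(\eta k).$$

The right side is at most $O(\eta k)$, which proves the first claim.

Let $\Gamma=\Phi(x)-\Phi(x')$. Let $\pi'$ and $\Lambda'$ refer to $x'$, and restrict all vectors to the arcs that are still outside $Z$. Put

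$$B=\sum\big(\beta(x_e)-\beta(x'_e)+\pi'_e(x_e-x'_e)\big),\qquad H=\sum|\beta(x_e)-\beta(x'_e)|.$$

Every term of $B$ is nonnegative, and $(s^*-\pi')\cdot(x-x')\le\Gamma-B$. Also $\|x'-x\|_{x'}\le B+H$. This last inequality holds term by term: it is an identity if $x'_e\le x_e$, and it follows from convexity otherwise. Applying (4) at $x'$ to $x'-x-\delta\tilde x$, and using (8), we find that

$$(1-4\varepsilon_0)\delta\Lambda'\le\Gamma-B+4\varepsilon_0(B+H)+O(N^{-6})\le\Gamma+4\varepsilon_0H+O(N^{-6}).$$

By (7), the routing contributes at most $\|x^+-x\|_x+F_x(x^+)=O(\alpha_2k)$ to $H$. Each centering move contributes at most $2\sigma$ and lowers $\Phi$ by at least $\varepsilon_0\sigma/(2\gamma)$. These moves lower $\Phi$ by at most $\Gamma+O(\eta k)$ in all. If $\Gamma<k/\gamma^2$, it follows that $\varepsilon_0H=O(k/\gamma)$, and so $\delta\Lambda'\le k/4$.

If the advance is not the last, a trial failed with a fraction at most $2\delta$. By (9), $\delta\Lambda>k/2$. The remaining claims follow. □

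**LEMMA 4.3.** *Throughout the algorithm, $\Phi=\tilde O(N)$. The sum of $k$ over all advances is $N^{1+o(1)}$, and so is the total number of moves. On termination, $Z$ is safe and $d\in W$.*

*Proof.* Initially $\Phi=O(N\log N)$. We argue by induction on the advances, so that Lemmas 4.1 and 4.2 apply. Call an advance *good* if it lowers $\Phi$ by at least $k/\gamma^2$. Divide each phase into runs, each ending with a good advance or with the end of the phase. Every advance of a run except the last halves $\Lambda$, so a run has $O(\log N)$ advances. Its routings raise $\Phi$ by $O(\eta k\log N)=O(k/\gamma^3)$.

A run that ends with a good advance thus lowers $\Phi$ by at least $k/(2\gamma^2)$, and each phase has at most one other run. Hence $\Phi$ never exceeds its initial value plus $\sum k_j$. Since $\Phi\ge0$, the sum of $k$ over all advances is $\tilde O(\gamma^2N)$. Lemma 3.2 now bounds the routing moves. The centering moves lower $\Phi$ by $N^{1+o(1)}$ in all and by $N^{-o(1)}$ each.

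On termination, Lemma 4.1 gives $x^*\in2^{2N}d+W$ with entries at most $3M$. Every circuit $\chi$ of $W^\perp$ then has $|\chi\cdot d|\le3MN2^{-2N}<2^{-N}$. The denominator of $\chi\cdot d$ is at most $2^N$, so $\chi\cdot d=0$. Thus $d\in W$. □

It remains to keep the stored values accurate without scanning all the arcs.

**LEMMA 4.4.** *Apart from the construction of the digits, the doubling algorithm can be implemented in $N^{1+o(1)}$ time.*

*Proof.* We use one copy of the structure for centering. For each stage number we use two more copies, one for trials and one for the routings that are kept. The direction of a twin affects only the sign of its gradient, so these copies serve all calls. Each routing copy has a duplicate, which receives the same operations after the current call of *route* ends. The structure is deterministic, so the difference between a copy and its duplicate is the vector $v$ of the current call.

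The value of $T$ for a given copy is the same in every call. Thus $x$ is an explicit vector, namely $x^0$ plus the increments $\delta D$, plus a fixed linear combination of the vectors held by $O(h)$ copies. Any coordinate of $x$, $w$, or $y$ can be read in $N^{o(1)}$ time.

*Untouched arcs.* An arc, with its twin, becomes *touched* in a call of *route* if it lies in the support of $D$ or is reported during the call. Between calls, every copy holds values computed from the recorded $x_e$; the routing copies take $y=r$ and $D=0$. We record $x_e$ afresh, and set the arc in every copy, after each call that touches it and whenever the centering copy reports it.

By (5) and the inequality $\pi_ex_e\ge1$, a single move changes a coordinate by a relative amount $O(\sigma)$. The same is true of the unreported drift in any one copy. The recorded values, and the values used for untouched arcs, therefore have relative error $O(h\sigma)$.

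*Touched arcs.* A touched coordinate is set from its current value at the start of each stage and whenever it is reported. It is also set whenever $\tau$ or $\tau w_e+v_e$, with $v_e$ as last read, has grown by a factor $1+\sigma$ since it was last set. A heap gives the next such value of $\tau$. This keeps $y_e$ accurate to a relative error $O(\sigma)$.

By (5) and Lemma 3.1, $\ln(\tau w_e+v_e)$ stays in an interval of length $O(\log N)$. It decreases only through moves, and a move changes these logarithms by $O(\sigma)$ in total. So the number of refreshes in a stage is $O(\sigma^{-1}\log N)$ per touched arc, plus $O(1)$ per move.

*Choice of $\sigma$.* A relative error $O(h\sigma)$ in the coordinates causes an error $O(h\sigma)\omega_e$ in the gradients and scales. We estimate $F_i$ by summing over the touched arcs. The omitted terms total at most $O(h\sigma)$ times the distance traveled, which is $kN^{o(1)}$. None of the tolerances or distance bounds depends on $\sigma$. Hence some $\sigma=N^{-o(1)}$ meets all the accuracy requirements. We take the scaling parameters to be powers of two. Rounding the other stored quantities and the values of $\tau$ to $O(\log N)$ bits stays within these requirements.

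Over the whole algorithm, the number of touched arcs is at most the total size of the supports routed plus twice the number of moves. By Lemma 4.3, there are $N^{1+o(1)}$ operations in all. □

## 5. Use of short denominators.

A nonzero sum of rationals can be very close to zero only if its terms have large total length. This is why the later digits can be made sparse.

**LEMMA 5.1.** *Digits for all phases can be constructed in $\tilde O(N)$ total time.*

*Proof.* Group together the phases of the same sign with $t\le|j|<2t$, where $t$ is a power of two. Phase zero joins the positive group with $t=1$. At the start of each group we construct a rational vector $d'$ of total length $\tilde O(N)$, supported on a set $K$. For each $j$ in the group, $|K|\le k_j$, and $2^jd'$ lies within $\ell_1$-distance $N^{-11}$ of $2^jd+W$. There are three cases.

*Case* 1: $2t\le\log^2N$. Take $d'=d$.

*Case* 2: $2t>\log^2N$ and $j<0$. Keep the entries of $d$ of magnitude at least $2^{t/2}$. There are at most $2N/t$ of them. The error is at most $N2^{-t/2}$.

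*Case* 3: $2t>\log^2N$ and $j>0$. At the start of phase $t$, Lemma 4.1 shows that every $\chi\in W^\perp$ with entries $0,\pm1$ has $|\chi\cdot d|\le3MN2^{-t}<2^{-t/2}$. Call the length of $d_e$ the *size* of $e$. If the support of $\chi$ has total size at most $t/2$, then $\chi\cdot d$ has denominator at most $2^{t/2}$, and so $\chi\cdot d=0$.

Suppose $W$ is a space of circulations. In the contracted graph, $d$ has zero net outflow at every vertex whose incident arcs have total size at most $t/2$. There are at most $4N/t$ other vertices. For each of these except the hub, compute its net outflow exactly and place that amount on an arc joining it to the hub. This defines $d'$.

Suppose $W$ is a space of tensions. Put into $K$ the arcs of size exceeding $t/8$; there are at most $8N/t$ of them. Treat the sizes of the other arcs as undirected distances. Region growing [9] partitions the vertices, in $\tilde O(N)$ time, into clusters spanned by trees of radius at most $t/8$, with $O(N\log N/t)$ arcs between clusters. Add these arcs to $K$. Let $d'$ be $d$ minus the tension that agrees with $d$ on the trees and has potential zero at their roots. A nontree arc outside $K$ closes a cycle of size at most $3t/8$, so $d'$ vanishes outside $K$. Each entry in $K$ is computed from $d_e$ and two tree paths of size at most $t/8$.

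In every case we expand the entries of $d'$ in binary to $2t+O(\log N)$ places after the point. This takes $\tilde O(N+t|K|)=\tilde O(N)$ time per group.

The entries of $2^jd'$ may be huge, so in each phase we reduce them further. Form a graph with arc set $K-Z$. For circulations, contract $Z$ and delete the remaining arcs outside $K$. For tensions, delete $Z$ and contract the remaining arcs outside $K$. The network space of this graph consists of the vectors of $W$ supported in $K$. The ends of its arcs are found by set union or by dynamic connectivity [11], at a cost of $\tilde O(N)$ per group plus $\tilde O(k_j)$ per phase.

Take a spanning forest of this graph. By adding a vector of its space, change $2^jd'$ into a vector $D^*$ that vanishes off the forest in the case of circulations, or on the forest in the case of tensions. This takes $O(|K|)$ additions and subtractions.

Each arc $e$ in the support of $D^*$ lies in a cut or cycle, respectively, that meets the support nowhere else. Thus $D^*_e=\chi\cdot2^jd'$ for some $\chi\in W^\perp$ with entries $0,\pm1$. By Lemma 4.1, $|D^*_e|\le3MN+1$. We may therefore do the additions modulo a small power of two exceeding $10MN$, keeping $O(\log N)$ places after the point. The bits needed are read directly from the expansions. The result is a digit, and it is obtained in $\tilde O(k_j)$ time. □

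Lemmas 4.3, 4.4, and 5.1 give the following result.

**THEOREM 5.2.** *For a standard problem, a deterministic algorithm finds in $N^{1+o(1)}$ time a set $Z$ such that the optimal solutions of (2) are exactly its feasible solutions that vanish on $Z$.*

To apply this to flows, we remove finite capacities in the usual way [1]. An arc $e=(i,i')$ becomes a vertex with supply $-u_e$, entered by an arc from $i$ of cost $c_e$ and by an arc from $i'$ of cost zero. The supply of $i'$ grows by $u_e$. The two new arcs carry $f_e$ and $u_e-f_e$. The new instance has length $O(N)$.

**THEOREM 5.3.** *Consider a minimum cost flow problem of length $N$ that has an optimal flow. The following can be found deterministically in $N^{1+o(1)}$ time.*

(a) *If the supplies and finite capacities are small integers and the costs are arbitrary rationals: an integral optimal flow and its cost.*

(b) *If the costs are small integers and the supplies and capacities are arbitrary rationals: optimal vertex potentials and the optimum cost.*

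*Proof.* (a) Replace each infinite capacity by the sum of the finite capacities and the absolute supplies, and then remove all capacities. Let $W$ be the space of tensions and $d$ the vector of costs. Let $a$ be an integral vector, supported on a forest, that satisfies the conservation constraints. Then (2) is the flow problem. Every arc leads from an old vertex to a new one, so the all-ones vector serves as $x^0$. Theorem 5.2 describes the set of all optimal flows, and one of them is found by a flow computation with small integers [4].

(b) Remove the finite capacities. Add a hub, joined to every vertex in both directions by arcs of cost $1+\sum|c_e|$. There are optimal potentials whose differences are at most $\sum|c_e|$, so the optimum is unchanged. Let $W$ be the space of circulations and $a$ the vector of costs. Let $d$ carry each supply on the arc into the hub. For $x^0$, take a cycle of at most three arcs through each arc and the hub, and sum these cycles.

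Now (3) is the flow problem, and the feasible solutions of (2) are the nonnegative vectors of reduced costs. One that vanishes on $Z$ is found by a shortest path computation with small integers [4], [6]. The optimum cost is then a combination of the supplies with small integer coefficients. □

## 6. The general problem.

We now let all the data be long. Remove the finite capacities. Add two vertices $o$ and $o'$, with arcs $(i,o)$ and $(o',i)$ of cost zero for every other vertex $i$. Add one arc $(o,o')$ of cost $1+\sum\lceil|c_e|\rceil$. The network is now strongly connected and has no negative cycle, and no optimal flow uses the added arcs. Its length is $O(N)$, and we use $N$ for this new length.

For a forest $Z$, let $P(Z,b')$ be the problem with supplies $b'$ in which the arcs of $Z$ may carry negative flow. The *imbalance* of a component of $Z$ is the sum of the true supplies $b_i$ over its vertices. The algorithm maintains forests $Z\subseteq Y$, both initially without arcs, and repeats the following operation.

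*Round.*

Applicability: The largest absolute imbalance, $I$, is positive.

Action: Let $\Delta$ be the power of two with $I/N^7<\Delta\le2I/N^7$. Round each imbalance up or down to a multiple of $\Delta$, keeping the sum zero. Let $b'$ result from making this change at one vertex of each component. Among the optimal solutions of $P(Z,b')$, find a solution $f$ that minimizes the total flow on arcs outside $Y$, and whose support together with $Z$ is a forest. Replace $Y$ by this forest. Add to $Z$ every arc with $f_e\ge N^4\Delta$.

Optimal potentials for $P(Z,b')$ give nonnegative reduced costs to all arcs and zero reduced cost to the enlarged $Z$. Thus $f$ remains optimal when $Z$ is enlarged, and the problem of the next round has an optimal solution.

**LEMMA 6.1.** *A round takes $N^{1+o(1)}$ time.*

*Proof.* The imbalances and their roundings take $\tilde O(N)$ time. Moving supply within a component changes only the flows on $Z$, which we need not compute, and it changes the cost by a constant. We therefore put the rounded imbalance of each component at one vertex and divide by $\Delta$. The supplies become small integers.

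Replace each arc of $Z$ by two opposite arcs of opposite cost. Give every arc capacity $N^9$, which excludes no basic solution. The proof of Theorem 5.3(a) describes all optimal flows by fixing certain arcs at their bounds. Minimizing the flow outside $Y$ among them is a problem with small integer data [4].

Any undirected cycle in the union of the support and $Z$ has cost zero for both objectives, since flow can be sent around it in either direction. Such cycles are canceled in $\tilde O(N)$ total time with dynamic trees [15]. □

**LEMMA 6.2.** *Each round reduces $I$ by a factor of at least $N^2/4$. There are $O(\sqrt N)$ rounds.*

*Proof.* After a round, each arc between components carries less than $N^4\Delta$. Every new imbalance is thus at most $N^5\Delta+N\Delta\le4I/N^2$ in magnitude.

Consider a component of absolute imbalance $I$. With the old $Z$ contracted, $f$ is supported on a forest. It joins this component by at most $N$ flow paths to components whose rounded imbalances have the opposite sign. One of the paths carries at least $I/(2N)\ge N^4\Delta$. Hence the round merges two components whose absolute imbalances are both at least $I/(4N)$. We count rounds in three ranges.

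*Case* 1: $I>2^{\sqrt N}$. Both merged components contain a vertex with $|b_i|\ge2^{\sqrt N}/(4N^2)$. There are $O(\sqrt N)$ such vertices, and so $O(\sqrt N)$ such rounds.

*Case* 2: $2^{-\sqrt N}\le I\le2^{\sqrt N}$. There are $O(\sqrt N)$ such rounds, because $I$ decreases geometrically.

*Case* 3: $I<2^{-\sqrt N}$. The supplies in a component of nonzero imbalance have total length at least $\sqrt N$. There are therefore at most $\sqrt N$ such components, and every round decreases their number. □

**LEMMA 6.3.** *On termination, the unique vector supported on $Z$ that meets the supplies $b$ is an optimal flow.*

*Proof.* The vector exists because all imbalances are zero. Some feasible potentials give zero reduced cost to $Z$, so it suffices to prove that the vector is nonnegative.

Let $f$, $\Delta$, and $Y$ be the flow, unit, and resulting forest of one round. Let $f'$ be the flow of the next round. Here both flows include their values on $Z$. The two supply vectors differ by at most $2N\Delta$ in $\ell_1$-distance. Augmenting $f$ along shortest paths gives an optimal solution of the next problem that differs from $f$ by at most $2N\Delta$ on each arc. That solution has total flow at most $2N^2\Delta$ outside $Y$. By the rule for choosing $f'$, so does $f'$.

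The values of $f'-f$ on the forest $Y$ are signed sums of its values outside $Y$ and of the changes in supply. Hence $|f'_e-f_e|\le3N^2\Delta$ for every $e$. The same bound holds between the last $f$ and the final vector, which vanishes outside $Y$.

Since $\Delta$ at least halves in each round, an arc that enters $Z$ with flow at least $N^4\Delta$ later loses at most $6N^2\Delta$. Its final flow is positive. □

**THEOREM 6.4.** *Consider a minimum cost flow problem of length $N$, with arbitrary rational costs, capacities, and supplies, that has an optimal flow. A deterministic algorithm finds an optimal flow in basic form, and the exact optimum cost, in $N^{3/2+o(1)}$ time.*

*Proof.* Lemmas 6.1–6.3 give the final forest $Z$ within this time. An original arc of infinite capacity is a forest arc if it lies in $Z$, and is empty otherwise. An original arc of finite capacity is a forest arc if both of its replacements lie in $Z$. It is saturated if only the replacement carrying $f_e$ lies in $Z$, and it is empty otherwise.

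To compute the cost, traverse each tree of $Z$ from a root. Write down the signed cost of an arc when descending it, the negative of that cost when ascending it, and each supply at the first visit to its vertex. With the signs chosen for flow toward the root, the optimum is the sum of the products of a written cost and a later written supply. Divide and conquer on this list computes that sum, together with the sum of the costs and the sum of the supplies, in $\tilde O(N)$ time. □

## 7. Remarks.

If the supplies and finite capacities are integers of magnitude at most $U$, then by Lemma 6.2 there are only $O(1+\log_NU)$ rounds. The bound of Theorem 6.4 then becomes $N^{1+o(1)}\min\{\sqrt N,\,1+\log_NU\}$, for arbitrary rational costs.

Theorem 5.3 shows that, up to a factor $N^{o(1)}$, long numbers on either one side of the problem cost no more than the time to read them. Part (b) does not produce a flow; for a flow in basic form our bound is that of Theorem 6.4. The subpolynomial factors are large, and the algorithms are of theoretical interest only.

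We have not obtained an almost-linear bound when both sides are long. The hard case for our method has about $\sqrt N$ supplies and costs of about $\sqrt N$ bits each, placed in a network of about $N$ arcs with trivial data. The rounds of § 6 solve their problems from scratch. Whether one interior solution can be carried through all of them, as it is carried through the digits in § 4, is the main question left open.
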